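# Exact Saturation of α-Loss: Existence, Critical Exponents, and the Goldilocks Zone

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\alpha$-loss of Sypherd *et al.* interpolates between log-loss ($\alpha=1$) and the 0-1 loss ($\alpha=\infty$). We show that, for the logistic model with an intercept, the interpolation ends early. Every dataset in general position has a critical value $\alpha_n^*$. Below it, the empirical $\alpha$-risk has a minimizer. Above it, there is no minimizer, and all near-minimizers make exactly the minimum number of training errors. If the posterior crosses $1/2$ on a hyperplane with exponent $\kappa>0$, we prove that $\alpha_n^*/n^{\kappa/(2\kappa+1)}$ converges in distribution to an explicit positive functional of a Gaussian process. For a halfspace with flipped labels ($\kappa=0$), $\alpha_n^*$ stays bounded as the sample size $n$ grows. For smooth posteriors, where $\alpha_n^*$ is of order $n^{1/3}$, we also prove asymptotic normality throughout $1\ll\alpha\ll n^{1/3}$. The choice $\alpha\asymp n^{1/5}$ gives excess probability of error $n^{-4/5}$, against $n^{-2/3}$ after saturation.

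## I. Introduction

In classification, a surrogate loss stands in for the 0-1 loss during training. Sypherd *et al.* [1] proposed $\alpha$-loss, which originated in information-theoretic privacy [2], as a tunable surrogate. They identified a *saturation effect*: on a fixed ball of parameters, the $\alpha$-risk is within $O(1/\alpha)$ of the $\infty$-risk [1, Lemma 2]. Weighing this effect against the difficulty of optimization, they posited a "Goldilocks zone" of useful values of $\alpha$.

These observations concern the loss. We ask the corresponding question about the trained classifier: *given $n$ samples, at which $\alpha$ does minimizing $\alpha$-loss become the same as minimizing the number of training errors?* The losses differ by order $1/\alpha$ per sample, so a uniform comparison cannot resolve a single training error until $\alpha$ is of order $n$. We find that exact saturation occurs much sooner, at a value governed by the label noise near the decision boundary. We also find that, for smooth posteriors, it is best to stop well before this value. Thus a Goldilocks zone exists even when optimization is free.

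### A. Related Work

For $\alpha>1$, $\alpha$-loss coincides with the generalized cross-entropy [3]. After rescaling the parameter, it is also the objective of $\gamma$-logistic regression [4]. The analyses in [1], [4], [5] keep $\alpha$ fixed. In particular, the asymptotic optimality result [1, Theorem 6] assumes that the logistic model attains the minimum $\alpha$-risk, which for finite $\alpha$ forces the posterior to be logistic.

For log-loss, the existence of a minimizer is decided by linear separability [6], which undergoes a phase transition in high dimension [7]. Bounded losses can lack a minimizer even when the classes overlap, and Croux and Haesbroeck [8] gave conditions on the loss that prevent this. We are not aware of an earlier result that locates such a transition in the tuning parameter of a loss as a function of $n$.

The minimizer of the training error is Manski's maximum score estimator [9], whose $n^{-1/3}$ asymptotics are due to Kim and Pollard [10]. We use their method of local rescaling. Horowitz [11] smoothed the training error with a bandwidth supplied by the user and obtained the rate $n^{-2/5}$, which is optimal under second-order smoothness [12]. Closest in spirit to our work, Jun *et al.* [13] showed that a Laplace-type estimator has three limiting regimes, depending on the growth of a temperature parameter. More recently, Chen *et al.* [14] attained Horowitz's rates with a two-step ReLU criterion, and Liu *et al.* [15] attained $n^{-1/2}$ with convex surrogates under restrictions on the distribution. The idea of concentrating a loss near the decision threshold appears in [16].

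The rate $n^{-2/5}$ is therefore not new. What distinguishes $\alpha$-loss is that its bandwidth, the reciprocal of the parameter norm, is itself fitted to the data and can collapse to zero. To locate this collapse, we must control all bandwidths, including those below the spacing of the samples. For this we adapt the isolation argument of Mulmuley *et al.* [17] and Beier and Vöcking [18].

### B. Contributions

- We decompose $\alpha$-loss into a randomized 0-1 loss and an entropy reward. We show that a single critical value $\alpha_n^*$ separates existence of a minimizer from exact saturation.
- We determine the order of $\alpha_n^*$ for every noise exponent $\kappa\ge0$, without logarithmic factors, and its limit law for every $\kappa>0$. In the latter case, the norm of the minimizer jumps to infinity at the transition.
- For smooth posteriors, we compute the bias and the limit law of the minimizer below the transition, and we deduce the best order of $\alpha$. The posterior need not be logistic.

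All proofs are in the Appendix.

## II. α-Loss as a Randomized 0-1 Loss

Let $\sigma(z)=(1+e^{-z})^{-1}$. Throughout, $\alpha\in(1,\infty)$ and $q:=1-1/\alpha$.

**Definition 1** ([1])**.** The margin-based $\alpha$-loss is $\tilde l^\alpha(z):=(1-\sigma(z)^q)/q$.

To separate the odd and even parts of this loss, define
$$k_\alpha(z):=\frac q2\big(\sigma(z)^q\sigma(-z)+\sigma(-z)^q\sigma(z)\big),\qquad B_\alpha(z):=\alpha\big(\sigma(z)^q+\sigma(-z)^q-1\big).$$

**Proposition 1.** *The function $k_\alpha$ is the density of a symmetric random variable $L_\alpha$. For $y\in\{-1,1\}$ and $z\in\mathbb R$,*
$$q\,\tilde l^\alpha(yz)=\mathbb P[\,y(z-L_\alpha)\le0\,]-\frac{B_\alpha(z)}{2\alpha}.\tag{1}$$
*For $\alpha\ge2$,*
$$k_\alpha(z)\ge\tfrac1{16}e^{-q|z|},\qquad 0\le B_\alpha(z)\le(|z|+2)e^{-q|z|},\tag{2}$$
*and $|k_\alpha^{(j)}(z)|+|B_\alpha^{(j)}(z)|\le C_je^{-|z|/4}$ for every $j\ge0$. As $\alpha\to\infty$, $k_\alpha$ and $B_\alpha$ converge pointwise, with all derivatives, to $\sigma'$ and to the binary entropy of $\sigma$, respectively. Both $\int z^2k_\alpha$ and $\int B_\alpha$ tend to $\pi^2/3$.*

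In words, $\alpha$-loss counts the errors of a classifier whose intercept is randomly perturbed, and it pays a small reward for uncertain predictions. The perturbation can never beat the best hard classifier. The question is whether the reward covers its cost.

## III. Exact Saturation in the Logistic Model

### A. The Critical Value of a Dataset

Fix $d\ge1$ and consider samples $(X_i,Y_i)\in[0,1]^d\times\{-1,1\}$, $i=1,\dots,n$, with $n>d$. For $\theta\in\mathbb R^{d+1}$, let $f_\theta(x)=\langle\theta,(1,x)\rangle$. We place no constraint on $\|\theta\|$. Define
$$\Phi_\alpha(\theta):=\sum_{i=1}^n\big(1-\sigma(Y_if_\theta(X_i))^q\big),\qquad \mathrm{err}(\theta):=\#\{i:Y_if_\theta(X_i)\le0\},$$
and let $\mathrm{err}^*:=\min_\theta\mathrm{err}(\theta)$. Note that $\Phi_\alpha$ is $nq$ times the empirical $\alpha$-risk.

**Definition 2.** The *critical value* of the dataset is
$$\alpha_n^*:=\sup\big(\{1\}\cup\{\alpha>1:\ \inf_\theta\Phi_\alpha(\theta)<\mathrm{err}^*\}\big)\in[1,\infty].$$

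**Proposition 2.** *Suppose that any $d+1$ of the feature vectors are affinely independent.*

1. *$\alpha_n^*=1$ if and only if $\mathrm{err}^*=0$.*
2. *If $1<\alpha<\alpha_n^*$, then $\Phi_\alpha$ attains its minimum.*
3. *If $\alpha>\alpha_n^*$, then $\inf\Phi_\alpha=\mathrm{err}^*$ is not attained. Every minimizing sequence $(\theta_j)$ diverges and satisfies $\mathrm{err}(\theta_j)=\mathrm{err}^*$ for all large $j$.*

In particular, for $\alpha>\alpha_n^*$, every minimizer over a sufficiently large ball is an exact minimizer of the training error.

### B. Growth of the Critical Value

From now on, the samples are i.i.d. copies of $(X,Y)$, and $X$ has a density. Let $U=(X^2,\dots,X^d)$ and $Z=(1,U)\in\mathbb R^d$. We assume that the Bayes classifier is a halfspace. After relabeling the coordinates, it is $\operatorname{sign}(T)$ with $T=\pm X^1-\langle v^*,Z\rangle$. Let $p(t|u)$ be the conditional density of $T$ given $U=u$, and put
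$$\eta(t,u):=\mathbb P[Y=1\mid T=t,U=u],\qquad g(t,u):=(2\eta(t,u)-1)\,p(t|u).$$

**Assumption 1.** For some $\kappa\ge0$:

- (a) $t\,(2\eta(t,u)-1)>0$ for $t\ne0$.
- (b) $p$ is bounded, and $p(\cdot|u)$ is continuous at $0$ for almost every $u$.
- (c) $|2\eta(t,u)-1|\le C|t|^\kappa$. For almost every $u$, $g(t,u)/(\operatorname{sign}(t)|t|^\kappa)\to a(u)$ as $t\to0$, where $\bar a:=\mathbb E\,a(U)>0$.

This is a two-sided form of Tsybakov's noise condition [19]. A logistic posterior has $\kappa=1$, with or without symmetric label flips. A halfspace whose labels are flipped at a constant rate below $1/2$ has $\kappa=0$. Note that (c) implies $\bar p:=\mathbb E\,p(0|U)>0$.

Let $W$ be the continuous centered Gaussian process on $\mathbb R^d$ with $W(0)=0$ and
$$\mathbb E(W(v)-W(w))^2=\mathbb E\big[p(0|U)\,|\langle v-w,Z\rangle|\big].$$
With $\iota=(1,0,\dots,0)\in\mathbb R^d$, define
$$Q(v):=\frac{\mathbb E\big[a(U)|\langle v,Z\rangle|^{\kappa+1}\big]}{\kappa+1},\qquad G:=W+Q,$$
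$$\Gamma:=\inf_{v\in\mathbb R^d,\ h>0}\ \frac1h\left(\int G(v+hs\iota)\,\sigma'(s)\,ds-\min G\right).\tag{3}$$
The process $G$ is the rescaled training error near the Bayes classifier. Thus $\Gamma$ is the smallest cost of smoothing per unit of bandwidth. We can now state our main result.

**Theorem 1.** *Let Assumption 1 hold.*

1. *If $\kappa=0$, then $\alpha_n^*=O_P(1)$.*
2. *If $\kappa>0$, then $0<\Gamma<\infty$ almost surely, and*
$$\frac{\alpha_n^*}{n^{\kappa/(2\kappa+1)}}\ \xrightarrow{\ d\ }\ \frac{\pi^2\bar p}{6\,\Gamma}.$$

The intuition is as follows. If $m$ samples lie within one bandwidth of the boundary and their labels are nearly fair coins, then the perturbation in (1) costs about $\sqrt m$ errors, while the reward is about $m/\alpha$. The labels look like fair coins up to $m\approx n^{2\kappa/(2\kappa+1)}$. Hence the reward wins when $\alpha$ is below the square root of this number.

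For a halfspace with flipped labels, Theorem 1 says that one fixed $\alpha$ gives exact 0-1 minimization with any prescribed probability below one, for all large $n$. For a logistic posterior, the threshold is $n^{1/3}$, although the *population* $\alpha$-risk then has a finite minimizer for every finite $\alpha$ [1, Theorem 1].

One might expect the norm of the minimizer to blow up as $\alpha\uparrow\alpha_n^*$. Instead, it jumps.

**Corollary 1.** *Let Assumption 1 hold with $\kappa>0$, and let $c,\beta>0$. There is $K$ such that, for large $n$, the following holds with probability at least $1-\beta$. For all $\alpha\in[c\,n^{\kappa/(2\kappa+1)},\alpha_n^*)$, every minimizer $\hat\theta$ of $\Phi_\alpha$ satisfies*
$$K^{-1}\le n^{-1/(2\kappa+1)}\|\hat\theta\|\le K.$$

We now turn to the accuracy of the minimizer before the transition.

## IV. Asymptotic Optimality Below the Critical Value

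Every $f_\theta$ with a positive coefficient on $T$ can be written uniquely as
$$f_\theta(X)=\frac{T-\langle v,Z\rangle}{h},\qquad v\in\mathbb R^d,\ h>0.\tag{4}$$
Here $v$ is the error in the decision boundary and $h$ is the bandwidth.

**Assumption 2.** Assumption 1 holds with $\kappa=1$. On a fixed neighborhood of $0$, $p(\cdot|u)$ and $\eta(\cdot,u)$ have two continuous derivatives, bounded uniformly in $u$.

Write $p_0=p(0|U)$, $p_1=\partial_tp(0|U)$ and $g_2=\partial_t^2g(0,U)$. Define
$$H:=\mathbb E[a(U)ZZ^\intercal],\quad V:=\mathbb E[p_0ZZ^\intercal],\quad h_0:=\frac{\bar p}{2\bar a},\quad b:=\frac{\pi^2}6H^{-1}\mathbb E\big[Z(h_0p_1-h_0^2g_2)\big].$$
The matrices $H$ and $V$ are positive definite because $\bar a,\bar p>0$ and $X$ has a density.

**Theorem 2.** *Let Assumption 2 hold, and let $\alpha=\alpha_n\to\infty$ with $\alpha=o(n^{1/3})$. With probability tending to one, $\Phi_\alpha$ has a minimizer and all its minimizers are of the form (4). Any choice $(\hat v,\hat h)$ of minimizer satisfies $\alpha\hat h\to h_0$ in probability and*
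$$\hat v=\frac{b+o_P(1)}{\alpha^2}+\sqrt{\frac\alpha n}\,\zeta_n,\qquad \zeta_n\xrightarrow{d}\zeta\sim\mathcal N\Big(0,\frac{H^{-1}VH^{-1}}{6h_0}\Big).$$

Thus the decision boundary saturates at the rate $\alpha^{-2}$, faster than the loss itself, while its variance grows linearly in $\alpha$. Let $R(\theta):=\mathbb P[Yf_\theta(X)\le0]$ and let $R^*$ be the Bayes risk. We write $\asymp_P$ when a ratio and its reciprocal are both $O_P(1)$.

**Corollary 2.** *Let Assumption 2 hold.*

1. *If $1\ll\alpha\ll n^{1/3}$, then $R(\hat\theta)-R^*=O_P(\alpha^{-4}+\alpha/n)$. If $b\neq0$, this holds with $\asymp_P$. For $\alpha=tn^{1/5}$ with $t>0$ fixed,*
$$n^{4/5}\big(R(\hat\theta)-R^*\big)\xrightarrow{d}\tfrac12\big\|H^{1/2}(t^{-2}b+t^{1/2}\zeta)\big\|^2.$$
2. *If $\alpha\gg n^{1/3}$, then with probability tending to one every minimizing sequence eventually minimizes the training error. Any choice of training error minimizer has $R(\theta)-R^*\asymp_Pn^{-2/3}$.*

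Hence, when $b\ne0$, the Goldilocks zone is $\alpha\asymp n^{1/5}$. Our last result shows a benefit of fitting the bandwidth. Smoothing with a prescribed bandwidth, as in [11], creates a bias proportional to $H^{-1}\mathbb E[Zg_2]$, which involves the slope of the feature density. The entropy reward can cancel this part exactly.

**Corollary 3.** *In Theorem 2, suppose that $\eta(t,u)=\eta(t)$. Then, whatever the feature distribution,*
$$b=-\frac{\pi^2\eta''(0)}{96\,\eta'(0)^3}\,\iota.$$
*If also $\eta''(0)=0$ and Assumption 2 holds with four derivatives, then $\hat v=O_P(\alpha^{-4}+\sqrt{\alpha/n})$. In that case, $\alpha\asymp n^{1/9}$ gives $R(\hat\theta)-R^*=O_P(n^{-8/9})$.*

A logistic posterior with symmetric label flips has $\eta''(0)=0$, and the learner need not know the flip rate. If only one class is flipped, then $b\neq0$, the target being the Bayes classifier of the noisy distribution.

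## V. Conclusions

We showed that the saturation of $\alpha$-loss is an exact transition at a data-dependent critical value, and we determined how this value grows with the sample size. For smooth posteriors, the transition occurs at order $n^{1/3}$, while bias and variance balance at order $n^{1/5}$ when $b\ne0$. These results concern global minimizers in fixed dimension. We leave open the behavior of gradient methods near $\alpha_n^*$ and the dependence of $\alpha_n^*$ on a growing dimension.

## Appendix

### A. The Decomposition and the Critical Value

**Proof of Proposition 1.** The even function $k_\alpha$ is the derivative of the distribution function $\frac12(1+\sigma(z)^q-\sigma(-z)^q)$. Hence
$$\mathbb P[L_\alpha\ge z]-\frac{B_\alpha(z)}{2\alpha}=1-\sigma(z)^q,$$
and (1) follows by symmetry. For $\alpha\geq2$, we have $k_\alpha(z)\ge\frac q2\sigma(-|z|)^q\sigma(|z|)\ge e^{-q|z|}/16$. Next,
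$$B_\alpha(z)=\int_0^1\sum_\pm\sigma(\pm z)^{1-t/\alpha}\log\frac1{\sigma(\pm z)}\,dt\le e^{-q|z|}(|z|+1)+e^{-|z|},$$
which gives (2). Differentiating this integral and the formula for $k_\alpha$, using $\sigma'(z)=\sigma(z)\sigma(-z)$, gives the derivative bounds and the limits. Finally, $\int z^2\sigma'=\pi^2/3$, and the substitution $x=\sigma(z)$ gives
$$\int B_\alpha\to-2\int_0^1\frac{\log x}{1-x}\,dx=\frac{\pi^2}3.\qquad∎$$

**Proof of Proposition 2.** For each $\theta$, $\Phi_\alpha(\theta)$ is positive, and it is continuous and strictly increasing in $\alpha$. Therefore
$$\alpha<\alpha_n^*\iff\inf\Phi_\alpha<\mathrm{err}^*.\tag{5}$$
Part 1 follows because $\Phi_\alpha(0)=n(1-2^{-q})\to0$ as $\alpha\downarrow1$. Also, $\lim_{t\to\infty}\Phi_\alpha(t\theta)\le\mathrm{err}(\theta)$, so $\inf\Phi_\alpha\le\mathrm{err}^*$.

Suppose that $\|\theta_j\|\to\infty$ and $\theta_j/\|\theta_j\|\to w$. Let $I_0$ and $I_-$ be the sets of samples with $Y_if_w(X_i)=0$ and $Y_if_w(X_i)<0$. The features in $I_0$ are affinely independent. Hence a small perturbation of $w$ classifies them all correctly and changes no other sign, so $|I_-|\ge\mathrm{err}^*$. If $\theta_j$ makes $m_j$ errors on $I_0$, then for large $j$,
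$$\mathrm{err}(\theta_j)=|I_-|+m_j,\qquad \Phi_\alpha(\theta_j)\ge|I_-|+(1-2^{-q})m_j-o(1).\tag{6}$$

If $\alpha<\alpha_n^*$, then (5) and (6) force minimizing sequences to be bounded. This proves Part 2.

If $\alpha>\alpha'>\alpha_n^*$, then $\Phi_\alpha>\Phi_{\alpha'}\ge\mathrm{err}^*$ everywhere, so every minimizing sequence diverges. Along any subsequence whose directions converge, (6) forces $|I_-|=\mathrm{err}^*$ and eventually $m_j=0$. This proves Part 3. ∎

### B. Empirical Process Preliminaries and Localization

From here on, Assumption 1 holds and $\alpha=\alpha_n\to\infty$. Set
$$\delta:=n^{-1/(2\kappa+1)},\qquad N:=n\delta,\qquad\text{so that}\quad\sqrt N=\delta^{-\kappa}=n\delta^{\kappa+1}.$$
We write $P_n$ and $P$ for empirical and true expectations, and $\mathbb E_L$ for the expectation over $L=L_\alpha$. The symbols $c_0,C$ denote positive constants, and $\xi_n$ denotes a random variable that is $O_P(1)$. They may change between lines. Probabilities are outer probabilities where needed.

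We use three standard facts.

- **(F1)** [20, Theorems 2.6.7 and 2.14.1] A VC class of functions with envelope $F$ satisfies $\mathbb E\sup_f|(P_n-P)f|\le C(PF^2/n)^{1/2}$, where $C$ depends only on the VC index.
- **(F2)** [21, Theorem 5.1] With probability tending to one, all sets $S$ in a fixed VC class satisfy $\frac12nP(S)-C\log n\le nP_n(S)\le2nP(S)+C\log n$.
- **(F3)** [22, Theorem 19.28] Let $\{f_{n,v}:\|v\|\le K\}$ be VC classes of bounded index whose envelopes satisfy $PF_n^2=O(1)$ and $\sup F_n=o(\sqrt n)$. Suppose that $P(f_{n,v}-f_{n,w})^2\le C\|v-w\|$ and that the covariances converge. Then $\sqrt n(P_n-P)f_{n,v}$ converges weakly, in the uniform norm, to a continuous centered Gaussian process with the limiting covariance.

In the coordinates (4), we write $\Phi_\alpha(v,h)$ and $\mathrm{err}(v)$. Let $\mathrm{err}_0$ be the training error count at $v=0$. Define
$$r_v:=T-\langle v,Z\rangle,\qquad m_v:=\mathbb 1[Yr_v\le0]-\mathbb 1[YT\le0].$$
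By (1),
$$M_n(v,h):=\frac{\Phi_\alpha(v,h)-\mathrm{err}_0}n=\mathbb E_LP_nm_{v+hL\iota}-\frac1{2\alpha}P_nB_\alpha(r_v/h).\tag{7}$$
As a function of $s$, $m_{v+hs\iota}$ equals $Y\mathbb 1[r_v\le hs]$ plus a constant, except at one point. Hence, for any smooth $\chi$ that vanishes at $\pm\infty$ and has an integrable derivative,
$$Y\chi(r_v/h)=-\int\chi'(s)\,m_{v+hs\iota}\,ds.\tag{8}$$

The density of $r_v$ at $s$ is $\mathbb E\,p(s+\langle v,Z\rangle|U)$. It is bounded, and it tends to $\bar p$ as $(v,s)\to0$.

The excess probability of error of $v$ is
$$D(v):=Pm_v=\mathbb E\int_0^{\langle v,Z\rangle}g(t,U)\,dt\le C\|v\|^{\kappa+1}.$$
By dominated convergence and Proposition 1, as $\epsilon\to0$ and $\alpha\to\infty$,
$$\frac{D(\epsilon v)}{\epsilon^{\kappa+1}}\to Q(v),\qquad\frac1\epsilon PB_\alpha\Big(\frac{r_{\epsilon v}}{\epsilon h}\Big)\to\frac{\pi^2}3\bar p\,h,\tag{9}$$
uniformly for bounded $(v,h)$. For $v\neq0$, we have $\langle v,Z\rangle\ne0$ almost surely, so $Q(v)\ge c_0\|v\|^{\kappa+1}$.

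The risk $R$ is continuous on the unit sphere of $\mathbb R^{d+1}$. If $\theta$ minimizes it, then $\operatorname{sign}f_\theta(X)=\operatorname{sign}T$ almost surely, by (a). Then $f_\theta$ vanishes at $(t,u)=(0,u)$ for almost every $u$ with $p(0|u)>0$, so $f_\theta(X)$ is a positive multiple of $T$. By compactness, $R(\theta)\ge R^*+c_0$ for every $\theta$ not of the form (4). Together with (9), compactness also gives
$$D(v)\ge c_0\min(1,\|v\|)^{\kappa+1}.\tag{10}$$

**Lemma 1.** *For each bounded measurable $\omega(X,Y)$, simultaneously for all $v$,*
$$|(P_n-P)(\omega m_v)|\le\xi_n\delta^{\kappa+1}(1+\|v\|/\delta)^{3/4}.$$
*Moreover, with $\rho:=\|v\|+h$, simultaneously for all $(v,h)$,*
$$|(P_n-P)B_\alpha(r_v/h)|+|M_n(v,h)-\mathbb EM_n(v,h)|\le\xi_n\delta^{\kappa+1}(1+\rho/\delta)^{3/4}.\tag{11}$$

*Proof.* The class $\{\omega m_v:\|v\|\le r\}$ is VC, with envelope $C\mathbb 1[|T|\le\sqrt d\,r]$. For $r=2^j\delta$, (F1) bounds the expected supremum by $C\sqrt{r/n}=C2^{j/2}\delta^{\kappa+1}$. Multiplying by $2^{-3j/4}$ and summing over $j\ge0$ proves the first claim. For (11), use (7) with $\omega=1$, and use (8) with $\chi=B_\alpha$ and $\omega=Y$. The integrals over $s$ converge uniformly by Proposition 1. ∎

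**Lemma 2.** *Let $\epsilon_n=\max(\delta,\alpha^{-1/\kappa})$ if $\kappa>0$, and $\epsilon_n=\delta$ if $\kappa=0$. For every $\beta>0$ there is $K$ such that, for large $n$, with probability at least $1-\beta$:*

1. *every $\theta$ with $\Phi_\alpha(\theta)\le\mathrm{err}_0$ has the form (4) with $\|v\|+h\le K\epsilon_n$;*
2. *every $\theta$ with $\mathrm{err}(\theta)\le\mathrm{err}_0$ has the form (4) with $\|v\|\le K\delta$.*

*Proof.* If $|L|\ge1$ and $L\langle v,\iota\rangle\ge0$, then $\|v+hL\iota\|\ge\rho/2$. Thus (2) and (10) give
$$\mathbb E_LD(v+hL\iota)\ge c_0\min(1,\rho)^{\kappa+1}.$$
Changing the intercept does not affect whether $\theta$ has the form (4). By (F1), $\mathrm{err}/n\to R$ uniformly in probability. Hence (1) gives
$$(\Phi_\alpha(\theta)-\mathrm{err}_0)/n\ge c_0-o_P(1)-C/\alpha,$$
uniformly over all $\theta$ that are not of the form (4) or have $\rho\ge1$.

For $K\epsilon_n\le\rho\le1$, we combine (11) with $PB_\alpha(r_v/h)\le Ch$ to obtain
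$$\frac{M_n(v,h)}{\rho^{\kappa+1}}\ge c_0-\xi_nK^{-1/4}-\frac C{\alpha\rho^\kappa}.$$
The last term is at most $CK^{-\kappa}$ if $\kappa>0$, and it tends to zero if $\kappa=0$. Taking $K$ large proves Part 1. Part 2 follows from the same argument with $h=0$ and no reward term. ∎

### C. Small Bandwidths

Both terms of the competition in (1) vanish on the scale $\delta^{\kappa+1}$ as $h/\delta\to0$, so weak convergence cannot decide between them there. We treat this range directly. Let $\mathrm{err}^\circ:=\min_v\mathrm{err}(v)\ge\mathrm{err}^*$, and call $w\in\mathbb R^d$ *optimal* if $\mathrm{err}(w)=\mathrm{err}^\circ$. With $r_i(v):=T_i-\langle v,Z_i\rangle$,
$$\Phi_\alpha(v,h)-\mathrm{err}^\circ=\underbrace{\mathbb E_L[\mathrm{err}(v+hL\iota)-\mathrm{err}^\circ]}_{\text{cost}}-\underbrace{\frac1{2\alpha}\sum_iB_\alpha(r_i(v)/h)}_{\text{reward}}.$$

**Lemma 3** (Isolation)**.** *For any $\Lambda>0$, the following holds with probability at least $1-C/\Lambda$.*

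**(I)** *If $w$ is optimal and $Y_ir_i(w)\le0$, then $|r_i(w)|>1/(n\Lambda)$.*

*Proof.* Let $\mathcal V_i$ be the set of vectors that minimize the number of errors on the samples other than $i$. Suppose that (I) fails for some $w$ and $i$ with $Y_i=1$. Then $w$ makes $\mathrm{err}^\circ-1$ errors on the other samples, and no vector makes fewer. Hence $w\in\mathcal V_i$, and every member of $\mathcal V_i$ misclassifies sample $i$. It follows that
$$T_i\le\tau_i:=\inf_{w'\in\mathcal V_i}\langle w',Z_i\rangle\le\langle w,Z_i\rangle\le T_i+\frac1{n\Lambda}.$$
The variable $\tau_i$ depends only on $U_i$ and the other samples. Since $p$ is bounded, this event has probability at most $C/(n\Lambda)$. The case $Y_i=-1$ is symmetric, and a union bound over $i$ completes the proof. ∎

The next lemma is deterministic.

**Lemma 4.** *Let $\Lambda$ exceed a suitable absolute constant, and let $\alpha\ge\Lambda^8$ and $0<h\le\Lambda/n$. Suppose that (I) holds and that $v$ satisfies*
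$$\min_i|r_i(v)|\le\Lambda/n,\qquad\#\{i:|r_i(v)|\le s\}\le\Lambda(1+ns)\quad\text{for all }s\ge0.\tag{12}$$
*Then $\Phi_\alpha(v,h)>\mathrm{err}^\circ$.*

*Proof.* Let $z_i=|r_i(v)|/h$ and $z=\min_iz_i$, so that $nhz\le\Lambda$. If $z'\ge0$ and $nhz'\le2\Lambda$, then (12) gives $\#\{i:z_i\le z'+t\}\le\Lambda^2(3+t)$ for $t\ge0$. Integrating against $\frac14e^{-t/4}\,dt$ yields
$$\sum_{i:\,z_i\ge z'}e^{-(z_i-z')/4}\le7\Lambda^2.\tag{13}$$

**Case 1:** $z\le\Lambda^3$. By (2), (13) and $(1+t)e^{-t/2}\le2e^{-t/4}$,
$$\text{reward}\le7\Lambda^2(\Lambda^3+2)e^{-qz}/\alpha.$$
Choose $i$ with $z_i=z$. There is an interval of length $1/(n\Lambda)$, with endpoint $r_i(v)$, such that $v+s\iota$ misclassifies sample $i$ for every $s$ in it. By (I), none of these vectors is optimal. Since $1/(nh\Lambda)\ge\Lambda^{-2}$, (2) gives
$$\text{cost}\ge\Lambda^{-2}e^{-q(z+1)}/16.$$
This exceeds the reward for large $\Lambda$.

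**Case 2:** $z>\Lambda^3$. Splitting the samples according to their classification by $v$,
$$\Phi_\alpha(v,h)=\mathrm{err}(v)+\sum_{\text{correct}}(1-\sigma(z_i)^q)-\sum_{\text{wrong}}\sigma(-z_i)^q.$$
By (13), the last sum is at most $7\Lambda^2e^{-qz}<1$. This settles the claim unless $v$ is optimal.

If $v$ is optimal, then so is $v+s\iota$ for $|s|<hz$. Applying (I) to these vectors, every wrong sample has
$$z_i\ge z+\frac1{nh\Lambda}\ge z':=z(1+\Lambda^{-2}).$$
The nearest sample is therefore correct, and it contributes $1-\sigma(z)^q\ge q\sigma(-z)\ge e^{-z}/4$. By (13), the wrong samples subtract at most $7\Lambda^2e^{-qz'}$. Finally,
$$qz'-z=z(q\Lambda^{-2}-1/\alpha)\ge\Lambda/4,$$
so the first quantity is the larger one for large $\Lambda$. ∎

**Lemma 5.** *Let $\kappa>0$ and $\alpha=c\sqrt N$ with $c>0$ fixed. For all $K,\beta>0$ there is $\epsilon>0$ such that, for large $n$, with probability at least $1-\beta$,*
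$$\Phi_\alpha(v,h)>\mathrm{err}^\circ\quad\text{whenever }\|v\|\le K\delta\text{ and }0<h\le\epsilon\delta.$$

*Proof.* Let $\Lambda=N^{1/20}$, so that $\Lambda\gg\log n$ and eventually $\alpha\ge\Lambda^8$. We work on the event that (F2) holds for all slabs. This event depends only on the features. On it, the density bounds for $r_v$ give (12) for all $\|v\|\le K\delta$. Lemmas 3 and 4 therefore handle $h\le\Lambda/n$, with probability tending to one.

For $\Lambda/n<h\le\epsilon\delta$ with $\epsilon<1/2$, choose $x\in\{2^{-j}:j\ge0\}$ with $x\delta/2<h\le x\delta$. Then $x\le2\epsilon$ and $Nx\ge\Lambda$. The constants below do not depend on $x$ or $\epsilon$.

*Step 1: a small cost forces many label sums to be small.* The bound $B_\alpha(z)\le Ce^{-|z|/4}$ and (F2) give
$$\text{reward}\le C(Nx+\log n)/\alpha\le C\sqrt N\,x.$$
Let $J=40(2d+1)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. Define
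$$S_l(v):=\sum_iY_i\,\chi\Big(\frac{r_i(v)}{x\delta}-l\Big),\qquad l=0,\dots,J-1.$$
By (8) and $\int\chi'=0$,
$$S_l(v)=-\int\chi'(s-l)\,[\mathrm{err}(v+x\delta s\iota)-\mathrm{err}^\circ]\,ds.$$
The bracket is nonnegative, and the density of $hL/(x\delta)$ is bounded below on $[0,J]$ by (2). Thus $|S_l(v)|\le C\cdot\text{cost}$. Consequently,
$$\Phi_\alpha(v,h)\le\mathrm{err}^\circ\quad\Longrightarrow\quad\max_l|S_l(v)|\le C\sqrt N\,x.\tag{14}$$

*Step 2: reduction to a net.* Differentiating $S_l$ and applying (8) to $\chi'(\cdot-l)$,
$$\nabla S_l(v)=\frac n{x\delta}\int\chi''(s-l)\,P_n(Zm_{v+x\delta s\iota})\,ds.$$
We have $\|P(Zm_w)\|\le C\|w\|^{\kappa+1}$. Hence Lemma 1 gives $\|\nabla S_l(v)\|\le\xi_n\sqrt N/(x\delta)$, simultaneously for all $x\le1$, all $l$ and all $\|v\|\le K\delta$. Outside an event of probability $\beta/3$, $\xi_n$ is bounded by a constant.

Take a deterministic $x^2\delta$-net of the ball of radius $K\delta$, with at most $Cx^{-2d}$ points. If the conclusion of (14) holds somewhere in the ball, then it holds at a net point with a larger constant.

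*Step 3: anticoncentration.* Fix a net point and condition on the features. The sums $S_0,\dots,S_{J-1}$ involve disjoint sets of labels, so they are independent. By (F2), each has at least $c_0Nx$ terms with $\chi=1$. These samples have $|T_i|\le C\delta$, so their posteriors lie in $[1/4,3/4]$ for large $n$. Each sum therefore has bounded terms and variance at least $c_0Nx$. The Berry–Esseen theorem gives
$$\mathbb P\big[|S_l|\le C\sqrt Nx\ \big|\ X_1,\dots,X_n\big]\le C\big(\sqrt x+(Nx)^{-1/2}\big)\le Cx^{1/40},$$
where we used $(Nx)^{-1/2}\le N^{-1/40}\le x^{1/40}$.

By independence and a union bound over the net, the probability of failure at scale $x$ is at most $Cx^{-2d}x^{J/40}=Cx$. The sum over dyadic $x\le2\epsilon$ is at most $C\epsilon$, which is below $\beta/3$ for small $\epsilon$. ∎

### D. Growth of the Critical Value

**Proof of Theorem 1, Part 1.** It suffices to show that $\mathbb P[\alpha_n^*>\alpha_n]\to0$ for every sequence $\alpha_n\to\infty$. Here $\delta=1/n$. By (5) and Lemma 2, it is enough to show, for fixed $K$, that $\Phi_\alpha>\mathrm{err}^\circ$ on $\{\|v\|+h\le K/n\}$ with probability tending to one.

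On this set, $\min_i|r_i(v)|\le\min_i|T_i|+\sqrt dK/n=O_P(1/n)$. Since $\mathbb 1[|r_v|<s]\le Y(m_{v+s\iota}-m_{v-s\iota})$, Lemma 1 also gives
$$\#\{i:|r_i(v)|<s\}\le Cns+\xi_n(1+K+ns)^{3/4}.$$
Thus (12) holds for $\Lambda=\alpha_n^{1/8}\to\infty$, uniformly on the set, with probability tending to one. Lemmas 3 and 4 complete the proof. ∎

**Proof of Theorem 1, Part 2.** Let $\alpha=c\sqrt N$ and $\lambda=\pi^2\bar p/(6c)$. Define
$$G_n(v):=\delta^{-\kappa-1}P_nm_{\delta v},\qquad\Psi_n(v,h):=\delta^{-\kappa-1}M_n(\delta v,\delta h).$$

*Step 1: weak convergence.* The centered part of $G_n$ is $\sqrt n(P_n-P)f_{n,v}$ with $f_{n,v}=\delta^{-1/2}m_{\delta v}$. On a bounded set of $v$, the envelope $\delta^{-1/2}\mathbb 1[|T|\le C\delta]$ satisfies (F3), because $n\delta\to\infty$. Moreover, $Pf_{n,v}\to0$. The quantity $P(f_{n,v}-f_{n,w})^2$ is at most $C\|v-w\|$, and it tends to $\mathbb E[p(0|U)|\langle v-w,Z\rangle|]$. Hence (F3) and (9) give $G_n\to G$ weakly on compact sets.

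By Lemma 1, $|G_n(v)|\le\xi_n(1+\|v\|)^{\kappa+1}$. The bound of Lemma 1 also passes to the limit and gives $\sup_v|W(v)|/(1+\|v\|)^{3/4}<\infty$ almost surely. In particular, $G(v)\to\infty$ as $\|v\|\to\infty$, so $\min G$ exists and $\Gamma<\infty$.

These growth bounds and the exponential tails of $k_\alpha$ allow us to truncate the expectation over $L$ in (7), uniformly in $n$. The reward term of $\Psi_n$ is
$$\frac1{2c\delta}P_nB_\alpha\Big(\frac{r_{\delta v}}{\delta h}\Big),$$
which tends to $\lambda h$ uniformly on bounded sets, by (9) and (11). Thus $(G_n,\Psi_n)\to(G,\Psi)$ jointly and weakly on compact sets, where
$$\Psi(v,h):=\int G(v+hs\iota)\sigma'(s)\,ds-\lambda h.$$

*Step 2: reduction to a compact set.* Fix $\beta>0$. By Lemmas 2 and 5, there is a set $\mathcal K=\{\|v\|\le K,\ \epsilon\le h\le K\}$ such that, for large $n$, with probability at least $1-\beta$,
$$\mathrm{err}^*=\min_{\|v\|\le K\delta}\mathrm{err}(v)\qquad\text{and}\qquad\{\theta:\Phi_\alpha(\theta)<\mathrm{err}^*\}\subseteq\delta\mathcal K.\tag{15}$$
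Property (15) persists when $\mathcal K$ is enlarged. It also persists when $c$ is increased, because $\Phi_\alpha$ increases with $\alpha$. We take $K$ so large that $\min_{\|v\|\le K}G=\min G$ with probability at least $1-\beta$.

Under (15), (5) shows that $\alpha_n^*>\alpha$ if and only if $\inf_{\mathcal K}\Psi_n<\inf_{\|v\|\le K}G_n$. Let $\Gamma_{\mathcal K}$ be the infimum in (3) restricted to $\mathcal K$, and let $\pi_n:=\mathbb P[\alpha_n^*>c\sqrt N]$. The portmanteau theorem gives
$$\mathbb P[\Gamma_{\mathcal K}<\lambda]-2\beta\le\liminf_n\pi_n\le\limsup_n\pi_n\le\mathbb P[\Gamma_{\mathcal K}\le\lambda]+2\beta.\tag{16}$$
As $\mathcal K$ grows, $\Gamma_{\mathcal K}$ decreases to $\Gamma$. Letting also $\beta\to0$,
$$\mathbb P[\Gamma<\lambda]\le\liminf_n\pi_n\le\limsup_n\pi_n\le\mathbb P[\Gamma\le\lambda].\tag{17}$$

*Step 3: positivity.* Fix $\beta$ and the set $\mathcal K$ obtained for $c=1$. Then (16) holds with this $\mathcal K$ for all $c\ge1$. Together with (17), it gives
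$$\mathbb P[\Gamma=0]\le\mathbb P[\Gamma_{\mathcal K}\le\lambda]+2\beta.$$
The ratio in (3) is continuous on $\mathcal K$. It is strictly positive there, since $G$ tends to infinity along every line. Hence $\Gamma_{\mathcal K}>0$ almost surely. Letting $c\to\infty$ and then $\beta\to0$ shows that $\Gamma>0$ almost surely. Now (17), which holds for every $c>0$, is the asserted convergence in distribution. ∎

**Proof of Corollary 1.** If $c\sqrt N\le\alpha<\alpha_n^*$, then every minimizer satisfies $\Phi_{c\sqrt N}(\hat\theta)\le\Phi_\alpha(\hat\theta)<\mathrm{err}^*$. Under (15), it lies in $\delta\mathcal K$, where $\|\theta\|\asymp1/h\asymp1/\delta$. ∎

### E. Asymptotic Optimality Below the Critical Value

**Proof of Theorem 2.** A minimizer exists with probability tending to one, by Theorem 1 and Proposition 2. Let
$$F_n(v,h):=\alpha^2M_n(v/\alpha,h/\alpha),\qquad\bar F_n:=\mathbb EF_n,\qquad(\tilde v,\tilde h):=(\alpha\hat v,\alpha\hat h).$$

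*Step 1: consistency.* By Lemma 2, minimizers have the form (4) and $(\tilde v,\tilde h)=O_P(1)$. Since $\alpha\delta\to0$, (9) and (11) show that $F_n$ converges in probability, uniformly on bounded sets, to
$$\tfrac12v^\intercal Hv+\tfrac{\pi^2}6(\bar ah^2-\bar ph).$$
This quadratic has the unique minimizer $(0,h_0)$. Hence $(\tilde v,\tilde h)\to(0,h_0)$ in probability.

*Step 2: fluctuations.* With $z=(\alpha T-\langle v,Z\rangle)/h$, (1) gives
$$\nabla_{(v,h)}F_n=\frac{\alpha^2}hP_n\Big[(Z,z)\Big(Yk_\alpha(z)+\frac{B_\alpha'(z)}{2\alpha}\Big)\Big].\tag{18}$$
Fix a small ball around $(0,h_0)$. On it, the expression in brackets and each of its $(v,h)$-derivatives are bounded by $Ce^{-c_0\alpha|T|}$, whose second moment is $O(1/\alpha)$. Therefore each derivative of $F_n-\bar F_n$ of positive order has standard deviation $O(s_n)$, uniformly on the ball, where
$$s_n:=\sqrt{\alpha^3/n}\to0.$$
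The Sobolev inequality bounds the supremum of a function on the ball by the $L^2$ norms of its derivatives of orders $0,\dots,d+1$. Hence the first and second derivatives of $F_n-\bar F_n$ are $O_P(s_n)$ uniformly on the ball. In particular,
$$\nabla_v(F_n-\bar F_n)(0,\tilde h)=\nabla_v(F_n-\bar F_n)(0,h_0)+o_P(s_n).$$
After division by $s_n$, the first term on the right is a sum of i.i.d. centered terms of size $O(\sqrt{\alpha/n})$. Its covariance tends to $h_0^{-1}V\int(\sigma')^2=V/(6h_0)$. By the Lindeberg theorem,
$$s_n^{-1}\nabla_v(F_n-\bar F_n)(0,\tilde h)\xrightarrow{d}\mathcal N\big(0,V/(6h_0)\big).\tag{19}$$

*Step 3: means.* Substituting $t=(\langle v,Z\rangle+hz)/\alpha$ in (18) and in its $v$-derivative,
$$\nabla_{(v,h)}\bar F_n=\mathbb E\int(Z,z)\big[\alpha g(t,U)k_\alpha(z)+\tfrac12p(t|U)B_\alpha'(z)\big]dz,\tag{20}$$
$$\nabla_v^2\bar F_n=-\frac1h\,\mathbb E\,ZZ^\intercal\int\big[\alpha g(t,U)k_\alpha'(z)+\tfrac12p(t|U)B_\alpha''(z)\big]dz.$$
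We expand $g$ and $p$ at $t=0$. Both functions are bounded, so their Taylor remainder bounds hold for all $t$, and dominated convergence applies. Since $\int k_\alpha'=\int B_\alpha''=0$ and $\int zk_\alpha'=-1$, we obtain $\nabla_v^2\bar F_n\to H$ uniformly on the ball. Since $k_\alpha$ and $B_\alpha$ are even and $\int zB_\alpha'=-\int B_\alpha$, we also obtain
$$\nabla_v\bar F_n(0,h)=\frac{\pi^2}{6\alpha}\mathbb E\big[Z(h^2g_2-hp_1)\big]+o(1/\alpha),\tag{21}$$
uniformly for $h$ near $h_0$.

Finally, the first-order condition reads
$$0=\nabla_vF_n(\tilde v,\tilde h)=\nabla_vF_n(0,\tilde h)+(H+o_P(1))\,\tilde v.\tag{22}$$
Inserting (19) and (21) and dividing by $\alpha$ proves the theorem. ∎

**Proof of Corollary 2.** By (9), $D(v)=(\frac12+o(1))v^\intercal Hv$ as $v\to0$. The upper bound and the limit law in Part 1 then follow from Theorem 2. Every subsequential limit of $\hat v/(\alpha^{-2}+\sqrt{\alpha/n})$ has the form $sb+(1-s)\zeta$ with $s\in[0,1]$. If $b\ne0$, this is almost surely nonzero, which gives the lower bound.

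The first claim of Part 2 follows from Theorem 1 and Proposition 2. The rate is that of [10], and we check it under our assumptions. Lemma 2 gives the upper bound. If some training error minimizer has $\|v\|\le\epsilon\delta$, then $\inf_{\|v\|\le\epsilon}G_n\le\inf_{\|v\|\le1}G_n$. Letting $n\to\infty$ and then $\epsilon\to0$, the probability of this event is asymptotically at most $\mathbb P[\min_{\|v\|\le1}G\ge0]$. This probability is zero, because $s\mapsto G(s\iota)$ is a scaled Brownian motion with quadratic drift. ∎

**Proof of Corollary 3.** Here $a=2\eta'(0)p_0$, so $H=2\eta'(0)V$ and $h_0=1/(4\eta'(0))$. Also,
$$g_2=2\eta''(0)p_0+p_1/h_0.$$
Thus $h_0p_1-h_0^2g_2=-2h_0^2\eta''(0)p_0$. The formula for $b$ follows from $\mathbb E[Zp_0]=V\iota$.

Now let $\eta''(0)=0$, and put $\Delta(h):=(h/h_0)\int z^2k_\alpha-\int B_\alpha$. We expand (20) further, using four derivatives. The odd integrands vanish, and we obtain
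$$\partial_h\bar F_n(0,h)=\frac{\bar p}2\Delta(h)+O(\alpha^{-2}),\qquad\nabla_v\bar F_n(0,h)=\frac h{2\alpha}\mathbb E[Zp_1]\,\Delta(h)+O(\alpha^{-3}).$$
Differentiating (18) and using $|g(t,u)|\le C|t|$ shows that the second derivatives of $\bar F_n$ are bounded near $(0,h_0)$. Hence $\partial_hF_n(\tilde v,\tilde h)=0$ and Step 2 of the proof of Theorem 2 give
$$\Delta(\tilde h)=O_P(\alpha^{-2}+s_n+\|\tilde v\|).$$
By (22), it follows that $\tilde v=O_P(\alpha^{-3}+s_n+\|\tilde v\|/\alpha)$. Absorbing the last term and dividing by $\alpha$ gives $\hat v=O_P(\alpha^{-4}+\sqrt{\alpha/n})$. The risk bound follows from $D(v)\le C\|v\|^2$. ∎
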